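# Width and dead zone in the continuous training of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Dead-zone stability proofs for Kalman filter training count the linearization error of the hidden layer as noise. This paper studies how many neurons it takes to remove that error when no excitation is assumed. The plant is within $\bar\zeta$ of a tanh network with $m$ neurons, $n$ inputs, hidden weights bounded by $R$ and normalized output weights. A training law must be continuous in the data, keep the weights bounded, and converge locally uniformly on finite training sets. We construct such a law, not computationally efficient, that reaches the residual $\bar\zeta+\Delta$ with $\mathrm{poly}(m,n,\ln(R/\Delta))/\Delta$ hidden neurons. The factor $1/\Delta$ is necessary. Every such law on one hidden layer of $M$ neurons has residual at least $c/(M\ln M)$, already for $m=n=2$, if $\bar\zeta>0$ and $R\ge CM^9\ln(2/\bar\zeta)$. With one additional recurrent layer, $\mathrm{poly}(m,n,\ln(R/\Delta))$ neurons suffice.**

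## I. Introduction

Neural networks are attractive for identification because their hidden layer can be tuned. With a fixed hidden layer they are linear models, and the number of neurons may have to grow exponentially with the dimension [2]. The extended Kalman filter is a standard way to tune all layers together [18], [20]. Its convergence has been analyzed under conditions on the covariance matrix [1], [21].

Rubio and Yu [19] aimed at a guarantee that needs no excitation: both layers are updated, the weights stay bounded, and the output error converges to a dead zone. Their dead zone has to cover the Taylor remainder of the network around its initial weights. It can therefore be large even when the plant is exactly a small network. One would like the same guarantee with a dead zone that covers only the true modelling error. The question is whether any training law provides it, and on how large a network.

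Backpropagation and the extended Kalman filter depend continuously on the data, and continuity is known to restrict approximation. [7] and [22] give lower bounds when the dimension of the class of targets is at least the number of weights. [11] excludes continuous near-best approximation on the whole of $L_p$. [9] gives an unfeasibility result for continuously differentiable algorithms that return exact minimizers, and [17] finds an obstruction to gradient flow on ReLU networks. These results do not decide the case of a very small plant and a much wider network. Online learning with small committees is possible if continuity is not required [8].

In this paper we show that, for continuous stable training on one hidden layer, the worst-case dead zone is inversely proportional to the width, up to logarithms. The lower bound holds for sufficiently steep plants with only two neurons, and for laws with unlimited memory. The matching law has a Lyapunov proof and no Taylor remainder. A second, recurrent layer reduces the size exponentially, although the plant has only one hidden layer. To our knowledge, both the rate and this separation are new.

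## II. Recurrent neural networks training with a continuous dead zone

Consider a plant $x(k+1)=F[x(k),u(k)]$ with measured state. As in [19], each component $x_j$ is identified by a series-parallel model $\hat x_j(k+1)=a_j\hat x_j(k)+\hat y_k$ with $|a_j|<1$. The regressor $z_k=(x(k),u(k))$ is scaled to lie in the unit ball $Z\subset\mathbb R^n$, and the target is $y_k=x_j(k+1)-a_jx_j(k)$. The identification error is the output error $e_k=\hat y_k-y_k$ passed through a stable filter, so we study $e_k$.

A network with one hidden layer of width $M$ and weights $\theta=(v_i,w_i,b_i)_{i\le M}$ is

$$\hat y=\sum_{i=1}^M v_i\,\sigma(w_i^Tz+b_i). \tag{1}$$

Let $R\ge1$ and $0\le\bar\zeta\le1$. Let $\mathcal F$ be the class of networks (1) of width $m$ with

$$\sigma=\tanh,\qquad \sum_i|v_i|\le1,\qquad |w_i|\le R,\qquad |b_i|\le R .$$

A sequence of samples is *admissible* if some $f\in\mathcal F$ satisfies $|y_k-f(z_k)|\le\bar\zeta$ for all $k$. Thus $\bar\zeta$ bounds only the noise and the true modelling error.

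A *training law* is a sequence of maps that give $\theta_k$ from the samples before time $k$. It is *continuous* if each map is continuous. A *training set* is a finite list of samples, presented cyclically, and one pass is an *epoch*. A network *fits* a training set within $\rho$ if its error is at most $\rho$ on every sample.

*Definition 1:* A law is *stable with residual $\rho$* if the following hold.

(i) On all admissible data the weights stay in one bounded set.

(ii) Each admissible training set has a neighborhood $U$, among lists of the same length, and a time $k_0$ with this property: when the law is run on any admissible $D\in U$, the network fits $D$ within $\rho$ at all times $k\ge k_0$.

*Remark 1:* For smooth $\sigma$, backpropagation and the full and decoupled extended Kalman filters are continuous laws. They remain so with leakage, convex projection or a continuous dead zone. Condition (ii) asks that convergence survive small changes of the data. It prescribes no rate.

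We now construct a law. The letters $c,C$ denote positive absolute constants, which may change from line to line. Fix $0<\Delta\le1/2$ and put

$$\gamma=\Delta/1000,\qquad \Lambda=mn\ln(2nR/\Delta),\qquad \mathrm{sat}(t)=\min\{1,\max\{0,t\}\}.$$

Discretizing the weights gives $f_1,\dots,f_K\in\mathcal F$, with $\ln K\le C\Lambda$, such that each $f\in\mathcal F$ is within $\gamma$ of some $f_h$ on $Z$. The loss of candidate $h$ on a sample is

$$L_{z,y}(h)=\mathrm{sat}\left(\frac{|f_h(z)-y|-\bar\zeta-\gamma}{\beta}\right),\qquad L_k=L_{z_k,y_k}. \tag{2}$$

We run $q$ exponential-weights filters [16]. They have different priors $\pi_1,\dots,\pi_q$ on $\{1,\dots,K\}$ and share one dead zone of size $\varepsilon$:

$$\begin{aligned}
p_{i,k}(h)&\propto\pi_i(h)e^{-\ell_k(h)}, & \bar p_k&=\frac1q\sum_ip_{i,k},\\
s_k&=\max\{0,\langle\bar p_k,L_k\rangle-\varepsilon\}, & \ell_{k+1}&=\ell_k+s_kL_k,\quad \ell_1=0 .
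\end{aligned} \tag{3}$$

Each filter controls a block of $m$ neurons. Let $\hat p_i$ be the largest entry of $p_{i,k}$, attained at $h_i$. The weights of block $i$ are those of $f_{h_i}$ multiplied by $\mathrm{sat}(8\hat p_i-4)$. Denote its output by $o_i$, and set

$$\omega_i=\mathrm{sat}(8\hat p_i-5),\qquad \mu_i=\frac{\omega_i}{\max\{q/100,\ \sum_j\omega_j\}}. \tag{4}$$

The blocks are combined in one of two ways.

*Network A* uses $(\beta,\varepsilon)=(2,\gamma)$ and $\hat y=\sum_i\mu_io_i$. It has the form (1) with $M=mq$.

*Network B* uses $(\beta,\varepsilon)=(\gamma,1/3200)$ and a recurrent layer of $q$ neurons with a fixed gain schedule, iterated for each sample:

$$\xi_0=0,\qquad \xi_{t+1}=\xi_t+2^{-t}\sum_i\mu_i\tanh\left[2^t(o_i-\xi_t)\right],\qquad \hat y=\xi_{\lceil\log_2(1/\gamma)\rceil}. \tag{5}$$

*Remark 2:* This law is continuous. The index $h_i$ is locally constant where $\hat p_i>1/2$, and the weights of the block tend to zero as $\hat p_i$ decreases to $1/2$. The weights are also uniformly bounded. Whenever $\mu_i>0$ we have $o_i=f_{h_i}(z)$.

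## III. Stability analysis

We first choose the priors so that, in every reachable state, a fixed fraction of the filters has a dominant candidate. The proof combines perturbed leaders [12] with a union bound of the kind used in [15] to bound dimension by entropy.

*Lemma 1:* There are $B\le C\Lambda$, $q\le C\Lambda^4/\varepsilon$ and priors with all entries at least $e^{-B}$ that have the following property. Let

$$\ell=\sum_t\alpha_tL_{z_t,y_t},\qquad \alpha_t\ge0,\qquad \sum_t\alpha_t\le T:=B/\varepsilon,\qquad z_t\in Z,\quad |y_t|\le2, \tag{6}$$

and suppose $\min_h\ell(h)=0$. Then at least $q/100$ of the distributions $p_i\propto\pi_ie^{-\ell}$ have an entry of size at least $3/4$.

*Proof:* Take $B=C_1\Lambda$, where $C_1\ge3$ is fixed below. Write $\ell^\flat=\min\{\ell,B+1\}$.

We first approximate all the functions $\ell^\flat$ by a finite set. Pad (6) with the zero loss so that $\sum\alpha_t=T$. Draw

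$$S=\lceil8T(B+2)\ln(4K)\rceil$$

losses independently with probabilities $\alpha_t/T$, and let $\tilde\ell$ be $T/S$ times their sum. If $\ell(h)\le B+1$, Bernstein's inequality gives

$$\Pr\{|\tilde\ell(h)-\ell(h)|>1/2\}\le2e^{-S/(8T(B+2))}\le\frac1{2K}.$$

If $\ell(h)>B+1$, multiply the summands by $(B+1)/\ell(h)$. This gives the same bound for $\Pr\{\tilde\ell(h)<B+1/2\}$. Hence some draw has $\|\tilde\ell^\flat-\ell^\flat\|_\infty\le1/2$.

The loss (2) is $R/\gamma$-Lipschitz in $z$ and in $y$. Rounding the drawn samples to a fixed grid of at most $(CRT/\gamma)^{n+1}$ points changes $\tilde\ell$ by at most $1/2$. So each $\ell^\flat$ is within $1$ of an element of a fixed set $\mathcal N$, where

$$\ln|\mathcal N|\le S(n+1)\ln(CRT/\gamma)\le CC_1^3\Lambda^4/\varepsilon .$$

Put $q=\lceil400\ln(2|\mathcal N|)\rceil$. Then $5\ln(8qK)\le C(\Lambda+\ln C_1)$, and we fix $C_1$ so large that this is at most $B$.

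Take $\pi_i(h)\propto E_{ih}^{-2}$, where the $E_{ih}$ are independent standard exponential variables. With probability at least $3/4$ they all lie between $(8qK)^{-1}$ and $8qK$. In that case $\pi_i(h)\ge(8qK)^{-5}\ge e^{-B}$.

Fix $i$ and $\ell'\in\mathcal N$. The masses $\pi_i(h)e^{-\ell'(h)}$ are proportional to $\tau_h^{-2}$, where the $\tau_h$ are independent exponential variables with rates $r_h\propto e^{-\ell'(h)/2}$, normalized by $\sum r_h=1$. Their minimum $t$ is standard exponential. Given $t$ and the minimizing index, the other $\tau_h-t$ are exponential with rates $r_h$.

Consider the ratio of the sum of all the other masses to the largest mass. Its conditional mean is at most

$$\sum_hr_h\int_0^\infty\frac{t^2}{(t+u)^2}\,du=t .$$

By Markov's inequality, the ratio is at most $1/24$ with probability at least

$$\int_0^{1/24}(1-24t)e^{-t}dt>\frac1{50}.$$

By Chernoff's bound this happens for at least $q/100$ indices $i$, except with probability $e^{-q/400}$. Since $|\mathcal N|e^{-q/400}\le1/2$, some choice of priors works for all $\ell'\in\mathcal N$ and has all entries at least $e^{-B}$.

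Replacing $\ell'$ by a nearby $\ell^\flat$ raises the ratio to at most $e^2/24<1/3$. Because $\min\ell=0$, the dominant mass $\pi_i(h)e^{-\ell^\flat(h)}$ is at least $e^{-B}$. So $\ell^\flat(h)\le B$, and $\ell^\flat(h)=\ell(h)$. Replacing $\ell^\flat$ by $\ell$ therefore keeps the dominant mass and can only decrease the others. ■

*Theorem 1:* With the priors of Lemma 1, the law (3), (4) is continuous and stable with residual $\bar\zeta+\Delta$, for both networks. Network A has at most $Cm\Lambda^4/\Delta$ neurons, and network B has at most $Cm\Lambda^4$. Moreover:

(a) On every admissible sequence, $|e_k|>\bar\zeta+\Delta$ for at most $C\Lambda/\varepsilon^2$ values of $k$.

(b) Every admissible training set, of any length, is fitted within $\bar\zeta+\Delta$ at all times after $C\Lambda^2/\varepsilon^4$ epochs.

*Proof:* For probability vectors $\nu=(\nu_1,\dots,\nu_q)$ with mean $\bar\nu$, define the Lyapunov function

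$$V_k(\nu)=\frac1q\sum_i\sum_h\nu_i(h)\ln\frac{\nu_i(h)}{p_{i,k}(h)} .$$

Hoeffding's lemma gives $\ln\langle p,e^{-sL}\rangle\le-s\langle p,L\rangle+s^2/8$. Also $s_k\langle\bar p_k,L_k\rangle=s_k^2+\varepsilon s_k$. Hence

$$\begin{aligned}
V_{k+1}(\nu)-V_k(\nu)&=s_k\langle\bar\nu,L_k\rangle+\frac1q\sum_i\ln\langle p_{i,k},e^{-s_kL_k}\rangle\\
&\le s_k\left(\langle\bar\nu,L_k\rangle-\varepsilon\right).
\end{aligned} \tag{7}$$

By admissibility, some $h^*$ has $L_k(h^*)=0$ for all $k$. Let $\nu^*$ have every component concentrated at $h^*$. Then $V_1(\nu^*)\le B$, and (7) yields

$$V_k(\nu^*)\le B,\qquad \sum_ks_k\le B/\varepsilon=T. \tag{8}$$

So Lemma 1 applies to every $\ell_k$. It gives $\sum\omega_i\ge q/100$, and therefore $\sum\mu_i=1$. Since $\omega_i\le2\hat p_i$, every loss $L$ satisfies

$$\sum_i\mu_iL(h_i)\le200\langle\bar p_k,L\rangle. \tag{9}$$

We claim that, for every admissible sample $(z,y)$, the network at time $k$ satisfies

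$$\langle\bar p_k,L_{z,y}\rangle\le2\varepsilon\quad\Longrightarrow\quad|\hat y-y|\le\bar\zeta+\Delta. \tag{10}$$

For network A we have $|f_h(z)-y|\le\bar\zeta+\gamma+2L_{z,y}(h)$, because the left side never exceeds $2+\bar\zeta$. Then (9) gives $|\hat y-y|\le\bar\zeta+801\gamma$.

For network B, let $I$ be the interval with center $y$ and radius $\bar\zeta+2\gamma$. By (9), the blocks with $o_i\notin I$ have total weight at most $1/8$. We show by induction that $\mathrm{dist}(\xi_t,I)\le2^{-t}$. This holds at $t=0$, since $I$ contains $f(z)\in[-1,1]$.

Now $\xi_{t+1}$ is the $\mu$-average of the points $\xi_t+2^{-t}\tanh[2^t(o_i-\xi_t)]$. Each lies between $\xi_t$ and $o_i$. If $o_i\in I$, the point is within $(1-\tanh1)2^{-t}<2^{-t}/4$ of $I$, because $u-\tanh u$ is increasing. Otherwise it is within $2\cdot2^{-t}$ of $I$. By convexity,

$$\mathrm{dist}(\xi_{t+1},I)\le\left(\tfrac14+\tfrac28\right)2^{-t}=2^{-t-1}.$$

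Thus $|\hat y-y|\le\bar\zeta+3\gamma$, and (10) is proved.

By (10), $|e_k|>\bar\zeta+\Delta$ implies $s_k>\varepsilon$. Together with (8) this gives (a).

For (b), note that among the first $P$ epochs there is one in which $\sum s_k\le\eta:=T/P$. Let it start at time $k_1$. Throughout this epoch $p_{i,k_1}\le e^\eta p_{i,k}$ entrywise. So every loss $L$ of the training set satisfies $\langle\bar p_{k_1},L\rangle\le e^\eta(\varepsilon+\eta)$. Put

$$t=1-\frac{\varepsilon e^{-\eta}}{\varepsilon+\eta}\le\frac{2\eta}{\varepsilon},\qquad \nu_i=(1-t)p_{i,k_1}+t\nu_i^* .$$

Then $\langle\bar\nu,L\rangle\le\varepsilon$ for all these losses, so $V_k(\nu)$ is nonincreasing by (7). By convexity and (8), $V_{k_1}(\nu)\le tB$. Pinsker's inequality now gives, for all $k\ge k_1$,

$$\langle\bar p_k,L\rangle\le\varepsilon+\sqrt{tB/2}\le\varepsilon+\frac{B}{\varepsilon\sqrt P}.$$

Taking $P=\lceil B^2/\varepsilon^4\rceil$ and using (10) proves (b). Stability follows from (b) and Remark 2. ■

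*Remark 3:* The relative entropy plays the role that $\tilde\theta^TP^{-1}\tilde\theta$ plays in [19]. Its use for convex feasibility goes back to [4], and (5) is a version of iterated clipping [14]. Theorem 1 bounds the size of the network, not the work. The state $\ell_k$ has $K=e^{O(\Lambda)}$ entries, which is polynomial in $R/\Delta$ only for fixed $m$ and $n$.

## IV. Necessary width

We now show that no continuous law on one hidden layer does essentially better than network A. We build many groups of samples such that a plant fits them once any one group is moved aside. Continuity will force a single network to fit all the groups in their original positions, and a narrow network cannot do this. Related configurations are called hollow stars in [3], and topological arguments on families of realizable data appear in [5].

*Lemma 2:* Let $\Sigma=\{t\in\mathbb R^Q:t_j\ge0,\ \sum t_j=1\}$, and let $X$ be a nonempty compact convex subset of a Euclidean space. Let $G:\Sigma\times X\to X$ and $\vartheta:X\to\mathbb R^d$ be continuous, with $Q\ge d+2$. Then the sets

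$$Y_j=\{\vartheta(s):\ G(t,s)=s\text{ for some }t\in\Sigma\text{ with }t_j=0\},\qquad j=1,\dots,Q,$$

have a common point.

*Proof:* The $Y_j$ are compact. Suppose that they have no common point. Triangulate a cube containing $\vartheta(X)$ so finely that the star of each vertex misses some $Y_j$, and label the vertex with such a $j$. Let $\varphi_j$ be the sum of the barycentric coordinates of the vertices labelled $j$. Then $\varphi_j=0$ on $Y_j$, $\sum\varphi_j=1$, and at most $d+1<Q$ of the $\varphi_j$ are nonzero at any point.

Let $\Pi$ be the Euclidean projection onto $\Sigma$. By Brouwer's theorem, the map

$$(t,s)\mapsto\big(\Pi[t-\varphi(\vartheta(s))],\ G(t,s)\big)$$

has a fixed point. There $t$ minimizes $\langle\varphi(\vartheta(s)),\cdot\rangle$ over $\Sigma$, and this minimum is zero. Choose $j$ with $\varphi_j(\vartheta(s))>0$. Then $t_j=0$, so $\vartheta(s)\in Y_j$, a contradiction. ■

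When $G$ does not depend on $s$, Lemma 2 is a case of the topological central point theorem [13]. The next lemma is a quantitative form of the fact that one hidden layer cannot localize [6]. A *ridge function* is a function $z\mapsto g_0(w^Tz)$. No bound on the ridge functions is assumed.

*Lemma 3:* There is an absolute constant $M_0$ such that the following holds for $M\ge M_0$, $r=M^{-7}$ and $r_0=M^{-9}$. Let $g$ be a sum of $M$ continuous ridge functions on $\mathbb R^2$ with

$$|g(z)|\le\rho\ \text{ for } r\le|z|\le1,\qquad |g(z)-1|\le\rho\ \text{ for }|z|\le r_0 .$$

Then $\rho\ge c/(M\ln M)$.

*Proof:* Below, $\|\cdot\|$ is the total variation norm, $\delta_0$ is the unit mass at the origin, and $\mathbb B_a$ is the disc $|z|\le a$. Products of measures are convolutions, and $o(1)$ refers to $M\to\infty$, uniformly in $g$.

*Step 1: a crude bound.* The $M$ directions, taken modulo $\pi$, leave an angular gap of at least $\pi/M$. After a rotation we may therefore write

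$$g(z',z'')=\sum_ig_i(z'+a_iz''),\qquad|a_i|\le M .$$

Let $\mathcal R$ be the space of all continuous ridge sums with these slopes $a_i$. Suppose that $\nu_i$ is a compactly supported signed measure of total mass one on the line $\mathbb R(-a_i,1)$. Then $\delta_0-\nu_i$ annihilates the $i$th term, so

$$\prod_{i=1}^M(\delta_0-\nu_i)*h=0\qquad\text{for all }h\in\mathcal R. \tag{11}$$

Take $\nu_i$ to be the unit mass at $2r(-a_i,1)$. For $|z|\le r$, (11) expresses $g(z)$ as a signed sum of $2^M-1$ values of $g$ in the annulus $r\le|z|\le1$. Hence $|g|\le2^M\rho$ on $\mathbb B_1$.

*Step 2: filtered back-projection over few directions.* Fix an even cutoff $0\le\chi\le1$ of Gevrey class $3/2$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$ (see [10, Ch. 1]). Define $\phi$ and $\psi$ by their Fourier transforms

$$\hat\phi=\chi,\qquad\hat\psi(\xi)=|\xi|\,[\chi(\xi)-\chi(2\xi)]\Big/\!\int\chi .$$

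The second is supported in $1/2\le|\xi|\le2$. Both are compactly supported functions of the same Gevrey class, so $|\phi(t)|+|\psi(t)|\le Ce^{-\sqrt{|t|}}$.

Let $\lambda_l=2^lM^5$ for $0\le l\le J=\lceil6\log_2M\rceil$. Let $\Phi_l$ and $\Psi_l$ be the images of $\phi(t)dt$ and $\psi(t)dt$ under $t\mapsto(t/\lambda_l,0)$. Let $N_a$ be the image of $\phi(t)dt$ under $t\mapsto t(-a,1)/\lambda_0$. Their Fourier transforms at $(\xi,\eta)$ are, respectively,

$$\chi(\xi/\lambda_l),\qquad\hat\psi(\xi/\lambda_l),\qquad\chi((\eta-a\xi)/\lambda_0).$$

Put $A_l=\{a:\min_i|a-a_i|\le8\cdot2^{-l}\}$ and

$$\Gamma=\Phi_0+\sum_{l=1}^J2^l\int_{A_l}\Psi_l*N_a\,da .$$

We have $2^l|A_l|\le16M$. The first marginal of $|\Phi_0|$ and the second marginal of $|\Psi_l*N_a|$ have densities at most $C\lambda_0$. Therefore

$$\|\Gamma\|\le CMJ,\qquad|\Gamma|(\mathbb B_{5r})\le CMJ\lambda_0r=o(1). \tag{12}$$

Suppose $|\eta-a_i\xi|\le2\lambda_0$. The transform of $\Psi_l*N_a$ can be nonzero at $(\xi,\eta)$ only if $|\xi|\ge\lambda_l/2$ and $|(a-a_i)\xi|\le4\lambda_0$, which forces $a\in A_l$. So the integral over $A_l$ may be extended to $\mathbb R$, and the $l$th term of $\hat\Gamma$ equals $\chi(\xi/\lambda_l)-\chi(\xi/\lambda_{l-1})$. The sum telescopes to $\hat\Gamma=\hat\Phi_J$. This strip contains the support of $\hat N_{a_i}$, so

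$$(\Phi_J-\Gamma)*N_{a_i}=0,\qquad i=1,\dots,M. \tag{13}$$

*Step 3: truncation.* Let $\Phi'$ and $\Gamma'$ be the restrictions of $\Phi_J$ and $\Gamma$ to $\mathbb B_{1/4}$. Now let $\nu_i$ be the restriction of $N_{a_i}$ to $\mathbb B_{1/(4M)}$, plus the multiple of $\delta_0$ that makes its mass one. All slopes that occur are at most $M+4$ in size, so the discarded parts come from $|t|\ge cM^3$. Each truncation thus changes its measure by at most $Ce^{-cM^{3/2}}$ in norm. By (13),

$$\|(\Phi'-\Gamma')*\nu_i\|\le Ce^{-cM^{3/2}}.$$

Define

$$E=\sum_i(\Phi'-\Gamma')*\nu_i*\prod_{j<i}(\delta_0-\nu_j).$$

It is supported in $\mathbb B_{1/2}$, and $\|E\|\le C^Me^{-cM^{3/2}}=o(1)$. We also have

$$\sum_i\nu_i*\prod_{j<i}(\delta_0-\nu_j)=\delta_0-\prod_i(\delta_0-\nu_i).$$

So (11) gives $(\Phi'-\Gamma')*h=E*h$ for all $h\in\mathcal R$.

Let $\kappa$ be the uniform probability measure on $[-M^{-10},M^{-10}]\times\{0\}$. Since $\int\phi=1$ and $\lambda_J\ge M^{11}$, we have $\|\kappa-\kappa*\Phi'\|=o(1)$. With $E'=\kappa-\kappa*\Phi'+\kappa*E$ we obtain

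$$\kappa*h=\kappa*\Gamma'*h+E'*h\qquad\text{for all }h\in\mathcal R, \tag{14}$$

where $\|E'\|=o(1)$ and $E'$ is supported in $\mathbb B_{0.6}$.

*Step 4: iteration.* For $0\le j\le M$ let $h_j=\kappa^{*j}*g\in\mathcal R$, and let $H_j$ be the maximum of $|h_j|$ on $\mathbb B_{2r}$. The measure $\kappa^{*j}$ is supported in $\mathbb B_{r_0}$. Hence $|h_j|\le\rho$ for $2r\le|z|\le3/4$, and $h_M(0)\ge1-\rho$. By (12) and (14), for large $M$,

$$H_{j+1}\le(\|\Gamma\|+\|E'\|)\rho+\big(|\Gamma|(\mathbb B_{5r})+\|E'\|\big)H_j\le CMJ\rho+\tfrac12H_j .$$

Step 1 gives $H_0\le2^M\rho$. Therefore $1-\rho\le H_M\le(2CMJ+1)\rho$. ■

*Theorem 2:* There are absolute constants $c,C$ such that the following holds. Let $m,n,M\ge2$, $\bar\zeta>0$,

$$R\ge CM^9\ln(2/\bar\zeta),\qquad \rho<\frac{c}{M\ln M}.$$

Consider a network (1) of width $M$ with any continuous activation $\sigma$.

(a) No continuous law for this network is stable with residual $\rho$.

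(b) Suppose that a law has a finite-dimensional state, updated by a fixed continuous function of the state and the sample, and that the weights are a continuous function of the state. Suppose that every admissible sample maps a nonempty compact convex set $X$ of states into itself. Then some admissible training set has a trajectory in $X$ that repeats every epoch, and whose weights at the start of an epoch do not fit that set within $\rho$. If the weights are frozen whenever $|e_k|\le\rho$, then on this trajectory $|e_k|>\rho$ at least once in every epoch.

*Proof:* By adding zero neurons and adjusting $c,C$, assume that $M$ exceeds a large absolute constant. All inputs will lie in one coordinate plane, on which the network is determined by $d=4M$ of its weights. Give the label $0$ to the annulus $r\le|z|\le1$ and the label $1$ to the disc $|z|\le r_0$.

In (a), suppose that the law is stable. Then in both parts the weights lie in a bounded set, so the networks that can occur are equicontinuous on the unit disc. By Lemma 3, there is a finite list $D^*$ of labelled points that none of these networks fits within $\rho$.

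Let $Q=4M+2$ and $\mathbf n_j=(\cos(\pi j/Q),\sin(\pi j/Q))$ for $j=1,\dots,Q$. Define the strips $S_j=\{|\mathbf n_j^Tz|<3r_0\}$. Their closures are disjoint within the annulus, because $3r_0<r\sin(\pi/(2Q))$. The two-neuron plant

$$f^{(j)}(z)=\tfrac12\tanh\left[R(\mathbf n_j^Tz+2r_0)\right]-\tfrac12\tanh\left[R(\mathbf n_j^Tz-2r_0)\right] \tag{15}$$

belongs to $\mathcal F$. It is within $2e^{-2Rr_0}\le\bar\zeta$ of $1$ on the small disc, and within $\bar\zeta$ of $0$ outside $S_j$.

For $t\in\Sigma$ we obtain a training set $D(t)$ by moving inputs of $D^*$ and keeping their labels. Each point with label $0$ that lies in a strip $S_j$ moves along its circle about the origin toward a chosen edge of $S_j$. It travels the fraction $\min\{1,Qt_j\}$ of the way. All other points stay fixed.

The list $D(t)$ depends continuously on $t$. It is always admissible: some $t_j$ is at least $1/Q$, so $S_j$ contains no point with label $0$, and $f^{(j)}$ fits $D(t)$ within $\bar\zeta$.

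If $t_j=0$, then $D(t)$ contains, unmoved, all points of $D^*$ in $S_j$, as well as all the points that never move. By the choice of $D^*$ it follows that

$$\text{none of these networks fits, for every }j,\text{ some }D(t)\text{ with }t_j=0. \tag{16}$$

For (a), compactness of $\Sigma$ and Definition 1(ii) give one time $k$ at which every $D(t)$ is fitted within $\rho$. Let $X$ be a closed ball containing the weights. Let $G(t,s)$ be the weights at time $k$ on $D(t)$, and let $\vartheta$ select the $4M$ weights that act on the plane. The common point given by Lemma 2 contradicts (16).

For (b), let $G(t,\cdot)$ be the map of one epoch on $D(t)$, and let $\vartheta(s)$ be the $4M$ weights on the plane in state $s$. If every fixed point of every $G(t,\cdot)$ fitted $D(t)$ within $\rho$, Lemma 2 would again contradict (16). This gives the periodic trajectory. If all errors in one of its epochs were at most $\rho$, the weights would be frozen during that epoch and would fit $D(t)$. This proves the last statement. ■

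*Remark 4:* The dead zone of [19] has a jump, so Theorem 2 does not apply to it directly. It applies to the unmodified filter and to its versions with a continuous dead zone. The proof of (a) also covers any law, with or without jumps, whose limiting weights exist, are uniformly bounded, and depend continuously on the training set.

*Remark 5:* Some requirement such as uniformity in (a), or arbitrary initial states in (b), is needed. A continuous law can move along a curve that pauses at each of $f_1,\dots,f_K$, with small steps proportional to the excess error. Started at the beginning of the curve, it never passes a correct candidate, so its excess errors are summable. In the range of Theorem 2 its convergence cannot be locally uniform. For a randomized law, Theorem 2 applies to each seed, and the bad training set may depend on the seed.

## V. Examples

Fix $m,n\ge2$ and let $\Delta$ be small. Take $\bar\zeta=\Delta$ and $R=\Delta^{-10}$, and ask for a stable law with residual $2\Delta$. The required numbers of neurons are as follows.

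| Law | Network | Necessary | Sufficient |
|---|---|---|---|
| jumps allowed | one hidden layer | – | $m$ |
| continuous | one hidden layer | $c\,\Delta^{-1}/\ln(1/\Delta)$ | $O(\Delta^{-1}\ln^4(1/\Delta))$ |
| continuous | with the recurrent layer (5) | – | $O(\ln^4(1/\Delta))$ |

For the first row, start at $f_1$ and pass from $f_h$ to $f_{h+1}$ whenever $|e_k|>2\Delta$. Every admissible training set is then fitted after $K$ epochs. The other upper bounds come from Theorem 1. The lower bound comes from Theorem 2, whose condition on $R$ holds for all $M\le1/\Delta$.

Steepness and noise are not essential to the obstruction. In place of (15) take

$$(s+3r_0)_+-(s+r_0)_+-(s-r_0)_++(s-3r_0)_+,\qquad s=\mathbf n_j^Tz .$$

This function equals $2r_0$ on the small disc and vanishes outside $S_j$. It belongs to the fixed class of four-neuron ReLU plants with weights bounded by one. Repeating the proof with labels $0$ and $2r_0$ shows that, on exact data from this class, every continuous stable law on one hidden layer of width $M\ge2$ has residual at least $cM^{-10}/\ln M$. So no finite width allows an arbitrarily small dead zone.

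## VI. Conclusions

Both layers of a neural identifier can be trained by a continuous dead-zone law, without excitation, to a residual arbitrarily close to the true modelling error. For a single hidden layer and plants with polynomially large slopes, an excess $\Delta$ costs $1/\Delta$ neurons in the worst case, up to logarithms. This is so even when two neurons represent the plant. A recurrent second layer reduces the cost to a power of $\ln(1/\Delta)$. The exact logarithmic factors, the optimal dependence on $m$ and $n$, and the computation that such laws require remain open.

## References

[1] A. Alessandri, M. Cuneo, S. Pagnan and M. Sanguineti, On the convergence of EKF-based parameters optimization for neural networks, *42nd IEEE Conference on Decision and Control*, 6181-6186, 2003.

[2] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Information Theory*, Vol.39, No.3, 930-945, 1993.

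[3] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, *Conference on Learning Theory*, 2020.

[4] L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. Math. Phys.*, Vol.7, No.3, 200-217, 1967.

[5] Z. Chase, S. Moran and A. Yehudayoff, Stability and replicability in learning, *IEEE Symposium on Foundations of Computer Science*, 2023.

[6] C. K. Chui, X. Li and H. N. Mhaskar, Neural networks for localized approximation, *Mathematics of Computation*, Vol.63, 607-623, 1994.

[7] R. A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Mathematica*, Vol.63, 469-478, 1989.

[8] S. Hanneke, R. Livni and S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, *Conference on Learning Theory*, 2021.

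[9] J. Heintz, H. Ocar, L. M. Pardo, A. Rojas Paredes and E. C. Segura, An unfeasability view of neural network learning, arXiv:2201.00945, 2022.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[11] P. C. Kainen, V. Kůrková and A. Vogt, Continuity of approximation by neural networks in $L_p$ spaces, *Annals of Operations Research*, Vol.101, 143-147, 2001.

[12] A. Kalai and S. Vempala, Efficient algorithms for online decision problems, *J. Computer and System Sciences*, Vol.71, No.3, 291-307, 2005.

[13] R. N. Karasev, A topological central point theorem, *Topology and its Applications*, Vol.159, 864-868, 2012.

[14] S. P. Karimireddy, L. He and M. Jaggi, Learning from history for Byzantine robust optimization, *International Conference on Machine Learning*, 2021.

[15] E. Lindenstrauss and B. Weiss, Mean topological dimension, *Israel Journal of Mathematics*, Vol.115, 1-24, 2000.

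[16] N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Information and Computation*, Vol.108, No.2, 212-261, 1994.

[17] M. Nurisso, P. Leroy and F. Vaccarino, Topological obstruction to the training of shallow ReLU neural networks, arXiv:2410.14837, 2024.

[18] G. V. Puskorius and L. A. Feldkamp, Neurocontrol of nonlinear dynamical systems with Kalman filter trained recurrent networks, *IEEE Trans. Neural Networks*, Vol.5, No.2, 279-297, 1994.

[19] J. de J. Rubio and W. Yu, Dead-zone Kalman filter algorithm for recurrent neural networks, *44th IEEE Conference on Decision and Control and European Control Conference*, 2005.

[20] S. Singhal and L. Wu, Training multilayer perceptrons with the extended Kalman algorithm, *Advances in Neural Information Processing Systems 1*, 133-140, 1989.

[21] N. M. Vural et al., Stability of the decoupled extended Kalman filter learning algorithm in LSTM-based online learning, arXiv:1911.12258, 2019.

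[22] D. Yarotsky, Learnability of high-dimensional targets by two-parameter models and gradient flow, arXiv:2402.17089, 2024.
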